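# Tight Bounds for Online Customer Selection with Item-Specific Costs

Claude

*Autonomous unpublished manuscript*

We study the joint replenishment problem with online customer selection when each item $i$ has its own per unit rejection cost $r_i$ and linear holding cost $h_i$, and all costs are constant over time. Let $\Lambda$ be the largest value of $r_i/h_i$ divided by the smallest. Elmachtoub and Levi (2016) gave a $(2+\Lambda)$-competitive algorithm. We show that the optimal competitive ratio is $(1/3+o(1))\ln\Lambda/\ln\ln\Lambda$ as $\Lambda\to\infty$. The algorithm is deterministic. The lower bound holds for randomized algorithms against an oblivious adversary, even for lot sizing with one product sold at several prices.

If $r_i/h_i$ takes at most $m\ge2$ values and $\Lambda$ is unrestricted, the optimal deterministic ratio is exactly $(m+2+\sqrt{m^2+4m})/2$, and the optimal randomized ratio is $m+3/2-O(1/m)$. Finally, for one product with $m$ unrestricted prices and backlogging at $\beta\ge1$ times the holding cost, the optimal ratio is $\Theta(\min\{m,\max\{\sqrt m,(\beta m)^{1/4}\}\})$.

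*Key words:* customer selection; joint replenishment; lot sizing; competitive analysis; lower bounds

## 1. Introduction

A make-to-order supplier often has to answer a request long before it plans production. Elmachtoub and Levi (2016) model this situation as *online customer selection*. Each request is irrevocably accepted or rejected on arrival, and the accepted requests are later produced as cheaply as possible. For the joint replenishment (JR) problem, their StablePair Algorithm is 3-competitive when all items have the same per unit rejection and holding costs.

Products seldom agree in these costs. The relevant quantity for item $i$ is its *reach* $\ell_i=r_i/h_i$, the number of periods for which a unit can be stored before serving it becomes worse than rejecting it. A perishable item with a thin margin has a short reach, and a durable item with a high margin has a long one. We call $\Lambda=\max_i\ell_i/\min_i\ell_i$ the *spread*. Theorem 10 of Elmachtoub and Levi (2016) shows that StablePair is $(2+\Lambda)$-competitive. This paper determines how far that guarantee can be improved.

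### 1.1. Contributions

Write
$$\Phi(x)=\frac{\ln x}{3\ln\ln x}.$$
Our first result is that the optimal competitive ratio is $(1+o(1))\Phi(\Lambda)$, with or without randomization (Theorems 2 and 4). The upper bound comes from a new algorithm, *Deposit*, and the gain is large for finite spreads as well. For $\Lambda=10^6$, the guarantee falls from $10^6+2$ to $10$. A new algorithm is needed, since StablePair can lose a factor of $\sqrt\Lambda/2$ with only two items (Example 1).

The lower bound already holds for the economic lot sizing (ELS) problem with several price classes. The function $\Phi$ also gives the optimal ratio in terms of the horizon and, for ELS with unit demands, in terms of a known bound on the number of customers (Corollary 1).

Our second result concerns instances with at most $m$ distinct reaches, with no restriction on the spread or the horizon (Theorems 3 and 5). For every $m\ge2$, the optimal deterministic ratio is
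$$\rho_m=\frac{m+2+\sqrt{m^2+4m}}{2}=m+2-\frac1{\rho_m}.$$
For example, $\rho_2=2+\sqrt3$. For $m\ge3$, the optimal randomized ratio lies between $m+\frac32-\frac{3}{4m+6}$ and $m+\frac32$. Randomization therefore saves only about one half, additively.

Our third result traces the linear growth in $m$ to the fact that production must precede demand. Consider ELS with $m$ price classes, and allow late delivery at $\beta\ge1$ times the holding cost. The optimal ratio has order $\sqrt m$ for $\beta\le m$, order $(\beta m)^{1/4}$ for $m\le\beta\le m^3$, and order $m$ for $\beta\ge m^3$ (Theorem 6).

### 1.2. Literature Review

The closest work is Elmachtoub and Levi (2016), and we know of no later improvement of their item-specific guarantee. We use three of their ideas: copying the optimal orders to earlier dates (their Lemmas 8 and 10), placing a small demand just before a large one (their Example 8), and confining later arrivals to nested intervals (their Example 9).

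Elmachtoub and Levi (2015) derive polylogarithmic guarantees for online selection from cost sharing mechanisms. They also show that customer-specific rejection costs rule out a constant ratio, even with randomization. Their lower bound, and that of Jaillet and Lu (2014) for routing with rejections, grow roughly like $\sqrt{\log N}$ for $N$ customers. Our bound for lot sizing has order $\log N/\log\log N$. The $\sqrt m$ regime of Theorem 6 reflects the same trade-off as these earlier bounds, and the new part of that theorem is the dependence on $\beta$.

Ball and Queyranne (2009) and Ma and Simchi-Levi (2019) obtain tight ratios for several price classes when a fixed capacity is sold for revenue. Offline JR problems with rejections are treated by Geunes et al. (2011) and Suriyanarayana et al. (2023). Moseley et al. (2024) and Azar and Lewkowicz (2025) study online JR with holding and backlog costs, where orders are placed online and all demand is served.

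Thresholds, random thresholds and the exponential weights in Lemma 4 are standard tools for rent-or-buy problems (Karlin et al. 1994). The choice of disjoint windows in Lemma 2 is a form of the clustering used in facility location (Shmoys et al. 1997).

## 2. General Model

There are periods $1,\dots,T$ and a finite set of items. An order costs $K_0>0$, plus $K_i\ge0$ for each item $i$ that it includes. Item $i$ has a per unit rejection cost $r_i>0$ and a per unit, per period holding cost $h_i>0$. These data are known in advance.

Customer $k$ asks for $d_k$ units of an item $i$ with due date $t_k$. Its *weight* is $w_k=r_id_k$. Rejecting it costs $w_k$, and serving it from an order at $s\le t_k$ that includes $i$ costs
$$h_id_k(t_k-s)=w_k(t_k-s)/\ell_i .$$
Customers arrive in an arbitrary sequence, and each is accepted or rejected before the next is seen. The special case in which all $K_i=0$ and all $h_i=h$ is *ELS with price classes*. There the items are one product sold at different prices.

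Let $\mathcal A$ and $\mathcal R$ be the accepted and rejected sets. Let $P(\mathcal A)$ be the minimum setup and holding cost of serving $\mathcal A$, and let $w(\cdot)$ denote total weight. The algorithm pays $C=P(\mathcal A)+w(\mathcal R)$, and $C^*$ is the minimum of this expression over all partitions of the customers. An algorithm is *$\rho$-competitive* if $\mathbb E[C]\le\rho C^*$ for every input fixed in advance.

When we construct production plans, we allow an order at any real date $s$ to serve customers due at or after $s$. Moving that order to period $\max\{1,\lceil s\rceil\}$ keeps the plan feasible and does not increase its cost.

**Example 1.** StablePair accepts a customer if it belongs to a set of observed customers that can all be accepted optimally when production is restricted to some set of dates. Take ELS with $K_0=1$, $h=1/n$ and unit demands. The first customer has price $n$ and due date $n^2$. Then $n$ customers of price $1/n$ arrive, due at $n,2n,\dots,n^2$. The spread is $\Lambda=n^2$.

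Consider the first customer together with the later one due at $jn$, and restrict production to date $jn$. Accepting both costs $1+n-j\le n$ and is optimal. Hence StablePair accepts all the later customers. The one due at $jn$ needs either an order in $((j-1)n,jn]$ or a holding cost of at least 1, so $C\ge n$. Serving only the first customer costs 2. The ratio is at least $\sqrt\Lambda/2$. $\square$

## 3. Deposit Algorithm

In Example 1, a single customer with a long reach justifies many different orders. Deposit prevents this by keeping separate accounts for items of different reaches.

The algorithm has a target ratio $\rho\ge2+\sqrt2$ and a threshold $\theta>0$. Unless stated otherwise, $\theta=K_0/(\rho-1)$. The items are partitioned into *groups*. The reaches in group $g$ lie in an interval $[\ell_g^-,\ell_g^+]$, and the group has a length $L_g>0$. We require
$$L_g\le \ell_g^-/\rho\qquad\text{and}\qquad \ell_g^+\le\rho\,\ell_g^-/3. \tag{1}$$

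A *cell* of item $i$ is an interval $[n\ell_i/\rho,(n+1)\ell_i/\rho)$ with $n$ an integer. Its customers are the customers of item $i$ due in that interval. A *window* of group $g$ is an interval $[s,s+L_g]$ with $s$ real. Its customers are the customers of group $g$ due in that interval.

> **Deposit Algorithm.** When customer $k$ of item $i$ and group $g$ arrives, split its weight as $w_k=a_k+b_k$. Take $a_k\le w_k$ as large as possible subject to the $a$-values in its cell summing to at most $K_i/\sqrt2$. Accept $k$ if and only if $b_k>0$ and, in some window of $g$ containing $t_k$, the $b$-values of the customers seen so far (including $k$) sum to at least $\theta$.

Thus $a_k$ is a deposit toward an item setup and $b_k$ is a deposit toward a joint setup. If a cell has an accepted customer, its $a$-values sum to exactly $K_i/\sqrt2$.

Only windows that start at an observed due date need to be checked, so each decision takes polynomial time. As in the original model, the guarantees refer to an optimal production plan for $\mathcal A$. Such a plan can be found in polynomial time for ELS, while for JR the problem is NP-hard (Arkin et al. 1989).

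### 3.1. Bounding Rejection Costs

Fix an optimal offline solution. Let $O$ be its set of order dates, and let $O_i\subseteq O$ be the dates at which it orders item $i$. For a customer $k$ of item $i$, let $u_k$ be the distance from $t_k$ back to the latest date of $O_i$ that is at most $t_k$, with $u_k=\infty$ if there is none. Put $c_k=\min\{1,u_k/\ell_i\}$. Then
$$C^*=K_0|O|+\sum_iK_i|O_i|+\Gamma,\qquad\text{where }\ \Gamma=\sum_kc_kw_k. \tag{2}$$
Call $k$ *exposed* if $c_k=1$ and *covered* otherwise. A covered customer is *close* if $c_k\le1/\rho$. Let $n_g=\lceil \ell_g^+/(\rho L_g)\rceil$.

**Lemma 1.** *For every $\theta>0$, the rejected close customers have total weight at most*
$$\sqrt2\sum_iK_i|O_i|+\theta|O|\sum_gn_g.$$

*Proof.* A close customer of item $i$ is due in $[o,o+\ell_i/\rho]$ for some $o\in O_i$. This interval meets two cells of $i$, whose $a$-values total at most $\sqrt2K_i$. This gives the first term.

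In any window, the $b$-values of the rejected customers total less than $\theta$. Otherwise the last of them with a positive $b$-value would have been accepted. Each interval $[o,o+\ell_g^+/\rho]$ is covered by $n_g$ windows of $g$, which gives the second term. $\square$

### 3.2. Bounding Production Costs

A *shift set* is a finite set $\mathcal D$ of positive numbers that meets $[L_g,\rho\ell_g^-/3]$ for every group $g$. It is used only in the analysis. One of its elements can serve many groups.

**Lemma 2.** *Let $\theta=K_0/(\rho-1)$, let $\mathcal D$ be a shift set, and let $\mathcal R'$ be the set of rejected customers that are not close. Then*
$$P(\mathcal A)+w(\mathcal R')\le(1+|\mathcal D|)K_0|O|+2\sum_iK_i|O_i|+\rho\Gamma .$$

*Proof.* We build a plan for $\mathcal A$ and then distribute its cost.

*Step 1: Joint orders.* Place all orders of the optimal solution, with their items. Also place a joint order at $o-D$ for each $o\in O$ and $D\in\mathcal D$. Together these cost at most $(1+|\mathcal D|)K_0|O|+\sum_iK_i|O_i|$.

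Let $b(W)$ be the final sum of the $b$-values in window $W$. Call a window $[s,s+L_g]$ of $g$ *remote* if $O$ does not meet $(s-\ell_g^+,s+L_g]$. All customers of a remote window are exposed.

For each group, consider its remote windows with $b(W)>0$. Repeatedly *select* one with the largest $b(W)$ and discard all that meet it. The selected windows of a group are disjoint, and each has a customer, so the process ends. Every remote window with positive $b$-value meets a selected window of its group whose $b$-value is at least as large.

A selected window $W=[s,s+L_g]$ is *opened* if $b(W)\ge\theta$. For each opened window, place a joint order at $s-\ell_g^-/3$.

We claim that every accepted customer $k$ of group $g$ now has a joint order in $[t_k-\Delta_g,t_k]$, where
$$\Delta_g=(\rho/3+1/\rho)\,\ell_g^-.$$
Let $W=[s,s+L_g]$ be a window that caused the acceptance of $k$. If $W$ is not remote, pick $o\in O\cap(s-\ell_g^+,s+L_g]$.

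Case 1) $W$ is not remote and $o\le t_k$. Then $t_k-o\le\ell_g^++L_g\le\Delta_g$ by (1).

Case 2) $W$ is not remote and $o>t_k$. Then $o\le t_k+L_g$. Take $D\in\mathcal D\cap[L_g,\rho\ell_g^-/3]$. The order at $o-D$ lies in $[t_k-D,t_k]$.

Case 3) $W$ is remote. Since $b(W)\ge\theta$, it meets an opened window $[s',s'+L_g]$, so $t_k\in[s'-L_g,s'+2L_g]$. Since $L_g\le\ell_g^-/3$, the order at $s'-\ell_g^-/3$ lies in $[t_k-\ell_g^-,t_k]$.

This proves the claim.

*Step 2: Service.* Serve each accepted covered customer as the optimal solution does, at holding cost $c_kw_k$.

Now take a cell of an item $i$ in group $g$ that has accepted exposed customers, and let $t$ be the earliest of their due dates. Add item $i$ to the latest joint order at or before $t$, and serve all of these customers from it. Each is held for at most $\Delta_g+\ell_i/\rho$ periods, so its holding cost is at most
$$(\rho/3+2/\rho)\,w_k\le(\rho-\sqrt2)\,w_k. \tag{3}$$
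The inequality holds because $\rho\ge2+\sqrt2$.

A better bound holds if such a customer $k$ belongs to an opened window $[s,s+L_g]$. By (1), $t\ge t_k-\ell_i/\rho\ge s-\ell_g^-/3$, so the order used is no earlier than $s-\ell_g^-/3$. The customer is therefore held for at most $\ell_g^-/3+L_g\le\ell_i$ periods, at cost at most $w_k$.

*Step 3: Charges.* For each opened window, charge $(\rho-1)b_k$ to each of its customers. This collects at least $(\rho-1)\theta=K_0$ and pays for its joint order. A customer receives at most one such *window charge*, and only exposed customers receive one.

Next consider the item setups added in Step 2. Those of cells that contain a date of the corresponding $O_i$ cost at most $\sum_iK_i|O_i|$ in total. For any other cell treated in Step 2, give each of its customers an *item charge* of $\sqrt2a_k$. The cell has an accepted customer, so this collects $K_i$. The cell has an exposed customer, has length $\ell_i/\rho$ and contains no date of $O_i$. Hence every customer with an item charge has $c_k\ge1-1/\rho$. In particular, close customers receive no charges.

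*Step 4: Totals.* Let $k\in\mathcal A\cup\mathcal R'$. We show that its own holding or rejection cost, plus its charges, is at most $\rho c_kw_k$.

- If $k$ is covered and has no item charge, it pays $c_kw_k$ if accepted. If rejected, it pays $w_k<\rho c_kw_k$, since it is not close.
- If $k$ is covered and has an item charge, it pays at most $(1+\sqrt2)w_k\le(\rho-1)w_k\le\rho c_kw_k$.
- If $k$ is exposed and belongs to an opened window, it pays at most $w_k+\sqrt2a_k+(\rho-1)b_k\le\rho w_k$.
- Any other exposed customer pays at most $(\rho-\sqrt2)w_k+\sqrt2a_k\le\rho w_k$, by (3) and $\rho-\sqrt2\ge1$.

Summing over customers and adding the setups that were not charged to customers proves the lemma. $\square$

Adding Lemmas 1 and 2 and comparing with (2) gives the following guarantee.

**Theorem 1.** *Let $\rho\ge2+\sqrt2$, let the groups satisfy (1), and let $\mathcal D$ be a shift set. Deposit is $\rho$-competitive if*
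$$1+|\mathcal D|+\frac{1}{\rho-1}\sum_gn_g\le\rho. \tag{4}$$

## 4. Joint Replenishment Problem with Item-Specific Costs

### 4.1. Bounded Spread

The constant $1/3$ comes from three factors of $\rho$. Close customers lie within $\ell/\rho$ of an optimal order. That stretch can be cut into nearly $\rho$ windows, since each window loses only about $K_0/\rho$. An exposed customer can be held for about $\rho\ell$ periods. One shift therefore serves reaches that differ by a factor of nearly $\rho^3$, and (4) allows nearly $\rho$ shifts.

**Theorem 2.** *Suppose that the spread is at most $\Lambda$, and that $\rho\ge6$ and an integer $n\ge2$ satisfy*
$$2+\left\lfloor\frac{\ln\Lambda}{\ln(\rho^2n/6)}\right\rfloor+\frac{n\,(1+\lfloor\log_2\Lambda\rfloor)}{\rho-1}\le\rho. \tag{5}$$
*Then Deposit, with suitable groups and lengths, is $\rho$-competitive. In particular, it achieves the ratio $(1+o(1))\Phi(\Lambda)$ as $\Lambda\to\infty$.*

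*Proof.* Let $\delta$ be the smallest reach. For $g=0,\dots,\lfloor\log_2\Lambda\rfloor$, let group $g$ contain the items with reach in $[2^g\delta,2^{g+1}\delta)$. Set $\ell_g^-=2^g\delta$, $\ell_g^+=2\ell_g^-$ and $L_g=2\ell_g^-/(\rho n)$. Then (1) holds and $n_g=n$.

With $\kappa=\rho^2n/6$, the interval $[L_g,\rho\ell_g^-/3]$ equals $[2^gL_0,\kappa2^gL_0]$. Hence $\{\kappa^jL_0:1\le j\le1+\lfloor\log_\kappa\Lambda\rfloor\}$ is a shift set, and (5) is exactly (4).

For the last statement, let $X=\ln\Lambda$ and $Y=\ln X$, and take
$$\rho=\frac{X}{3Y}\Big(1+\frac{2\ln Y}{Y}\Big),\qquad n=\lceil\rho/Y^2\rceil .$$
Then $\ln\kappa\ge3Y-5\ln Y-O(1)$, and the last term on the left of (5) is $O(X/Y^2)$. The left side of (5) is therefore at most
$$\frac{X}{3Y}\Big(1+\frac{5\ln Y}{3Y}+O(1/Y)\Big),$$
which is below $\rho$ for large $\Lambda$. $\square$

For $\Lambda=10^6$, $\rho=10$ and $n=2$, the left side of (5) is $2+3+40/9<10$.

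### 4.2. Few Distinct Reaches

The number $\rho_m$ is the larger root of $(\rho-1)^2=m\rho$.

**Theorem 3.** *Suppose that there are at most $m$ distinct reaches. For $m\ge2$, Deposit achieves the ratio $\rho_m$. For $m\ge3$, Deposit with a random threshold achieves the ratio $m+3/2$.*

*Proof.* Form one group for each reach $\ell$, with $\ell_g^-=\ell_g^+=\ell$ and $L_g=\ell/\rho$. Then (1) holds, $n_g=1$, and the numbers $L_g$ form a shift set. Condition (4) follows from $1+m+m/(\rho-1)\le\rho$, which holds for $\rho=\rho_m\ge2+\sqrt3$. This proves the first statement.

For the second, take $\rho=m+3/2$ and draw $\theta$ once, uniformly from $(0,K_0/m]$. We make two changes in the proof of Lemma 2.

First, Case 2 of Step 1 can use $D=L_g$, so all three cases give a joint order at most $(1+1/\rho)\ell$ before the due date. The holding or rejection cost of every exposed customer is then at most $(1+2/\rho)w_k\le\frac32w_k$.

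Second, the values $a_k$ and $b_k$ and the selected windows do not depend on $\theta$. A selected window $W$ is opened with probability at most $m\,b(W)/K_0$. A charge of $mb_k$ to each customer of each selected window therefore pays the expected cost of these joint orders.

An exposed customer now pays at most $\frac32w_k+\sqrt2a_k+mb_k\le\rho w_k$, and the bounds for covered customers are unchanged. Thus the inequality of Lemma 2 holds in expectation. After Lemma 1 is added, the coefficient of $K_0|O|$ is at most $1+m+m\,\mathbb E[\theta]/K_0=\rho$. The other two coefficients are $2+\sqrt2$ and $\rho$. $\square$

## 5. Economic Lot Sizing Problem with Price Classes

We now prove the lower bounds. They are stated for ELS with price classes, and so they apply to JR as well.

The adversary sends small demands with decreasing due dates, and the offline solution orders just after the due date of the last one. That order serves the earlier arrivals cheaply but is too late for the last one. The same pattern is then repeated at a finer scale, in the gap between the last two due dates.

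### 5.1. The Construction

Fix positive integers $m,q,Z,H,F$, and put
$$w=1/q,\qquad B=F(qH+Z),\qquad T=B^m,\qquad K_0=1.$$
Class $j=1,\dots,m$ has *step* $\sigma_j=B^{m-j}$ and reach $\ell_j=H\sigma_j$. Specifically, $h=w/\ell_1$ and $r_j=h\ell_j=w/B^{j-1}$.

A *batch* of class $j$ consists of $B^{j-1}$ units with a common due date. It has weight $w$, and holding it for $q\ell_j$ periods costs 1. A batch can be presented as one customer or as a sequence of unit customers.

The input is built in levels $j=1,\dots,m$. Level $j$ has an *arena*, an interval of length $B\sigma_j$ that is open on the left and has integer endpoints. The first arena is $(0,T]$. The arena is divided into $F$ *slots* of length $(qH+Z)\sigma_j$, which are used from left to right. A *run* in a slot $(y,z]$ presents at most $Z$ batches of class $j$, due at $z-\sigma_j,z-2\sigma_j,\dots$ in that order.

Fix an online algorithm. Let $p_n$ be the expected fraction of the $n$th batch that it accepts, when it is given the input built so far followed by the first $n$ batches of the run. This number does not depend on later arrivals. Define
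$$v(n)=p_n+w\sum_{k<n}(1-p_k).$$
The adversary ends the run at some index $n\le Z$. We call $n$ the *length* of the run and $v(n)$ its *value*. The $n$th batch is *marked*. With $t$ denoting its due date, the adversary then makes one of two moves.

- *Repeat:* start a run in the next slot of the same level. If no slot is left, the input ends.
- *Descend:* make $(t,t+\sigma_j]$ the arena of the next level.

After a descent from level $m$, the arena contains a single period. The adversary then presents $qH$ final batches of class $m$ due in that period, and we call the input *complete*.

All choices will depend only on the numbers $p_n$, and never on realized random decisions. The construction therefore yields one fixed input.

**Lemma 3.** *The expected cost of the algorithm is at least the sum of the values of all runs, plus 1 if the input is complete. Moreover,*
$$C^*\le1+m\Big(w+\frac{Z^2w}{H}\Big)+w\,n_{\rm rep},$$
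*where $n_{\rm rep}$ is the total length of the runs that end in a repeat.*

*Proof.* To a run in slot $(y,z]$ with marked due date $t$, assign the interval $(y,t]$. Every slot or arena used afterward lies to the right of $t$, so these intervals are disjoint. Also $t-y\ge qH\sigma_j=q\ell_j$.

If the algorithm's plan has an order in $(y,t]$, that order costs 1. Otherwise each accepted unit of the marked batch is held for at least $q\ell_j$ periods. In both cases the cost is at least the accepted fraction of the marked batch. Adding the rejection costs of the unmarked batches gives at least $v(n)$ in expectation.

The final batches have total weight $H=\ell_m\ge1$. Either there is an order in their period, or each of their units costs at least one period of holding. Both possibilities cost at least 1. No order or customer has been counted twice, so the first statement follows.

For the second, place a single order at a period $s^*$ of the last arena. Serve the final batches, if any, and the unmarked batches of the runs that end in a descent. Reject everything else.

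Consider a run of level $j$ that ends in a descent and has marked due date $t$. The arenas are nested, so $s^*\in(t,t+\sigma_j]$. The unmarked batches are due in $[t+\sigma_j,t+Z\sigma_j]$, and each is served at cost at most $wZ/H$. The marked batch is rejected at cost $w$. There are at most $m$ such runs, and the remaining runs cost $w\,n_{\rm rep}$. $\square$

### 5.2. Bounded Spread

**Theorem 4.** *As $x\to\infty$, every randomized algorithm for ELS with price classes has competitive ratio at least $(1-o(1))\Phi(x)$. This holds on inputs with unit demands in which the spread, the horizon and the number of customers are all at most $x$.*

*Proof.* For an integer $Q\ge2$, take $F=1$, $q=mQ$, $Z=mQ^2$ and $H=m^2Q^4$. Present the batches as unit customers.

Every run has an index with $v(n)\ge1-1/Q$. Indeed, either some $p_n\ge1-1/Q$, or
$$v(Z)\ge w(Z-1)/Q=1-w/Q\ge1-1/Q.$$
End each run at such an index and descend. Lemma 3 gives $\mathbb E[C]\ge m(1-1/Q)$ and $C^*\le1+2/Q$. The ratio is therefore at least $m(1-3/Q)$.

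The spread is $B^{m-1}$, the horizon is $B^m$, and there are at most $(2Z+qH)B^{m-1}$ customers. Since $B\le2Z+qH\le2m^3Q^5$, all three are at most $(2m^3Q^5)^m$.

Let $X=\ln x$ and $Y=\ln X$, and choose $Q=\lceil Y\rceil$ and $m=\lfloor X/(3Y+3\ln Y)\rfloor$. For large $x$ we have $2m^3Q^5\le64X^3Y^2\le X^3Y^3$, and hence $(2m^3Q^5)^m\le x$. Finally, $m(1-3/Q)=(1-o(1))\Phi(x)$. $\square$

Theorems 2 and 4 determine the dependence on the spread. They also settle two other parameters.

**Corollary 1.** *The optimal competitive ratio, deterministic or randomized, is $(1+o(1))\Phi(x)$ in each of the following settings:*

1. *JR, or ELS with price classes, with spread at most $x$.*
2. *JR, or ELS with price classes, with at most $x$ periods.*
3. *ELS with price classes and unit demands, where the number of customers is known to be at most $x$.*

*Proof.* Only the upper bounds in settings 2 and 3 remain. Suppose that we split the items into parts and run a separate algorithm on each. Production plans can be superimposed, and each part has optimal cost at most $C^*$. The overall ratio is therefore at most the sum of the ratios of the parts.

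For setting 2 we use Theorem 4 of Elmachtoub and Levi (2016). It gives a deterministic 2-competitive algorithm for arbitrary nonnegative rejection costs when the production cost is nondecreasing, submodular and zero on the empty set. The cost $f(S)$ of one order that includes all items requested by $S$ is such a function. We use three parts.

- For reaches at most 1, holding is never cheaper than rejecting. The offline optimum separates by period, and applying the cited algorithm in each period gives ratio 2.
- For reaches at least $x$, apply the cited algorithm to $f$, ignoring due dates. Since $f\le P$, we get $f(\mathcal A)+w(\mathcal R)\le2C^*$. Add one order in period 1 to the optimal plan, and use it for the customers of $\mathcal A$ that the optimum rejects. Their holding costs are at most their weights. Thus $P(\mathcal A)\le C^*+f(\mathcal A)$, and the ratio is at most 3.
- The remaining items have spread at most $x$, so Theorem 2 applies.

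In setting 3, accepting everyone is optimal for the part with prices at least $K_0$. Rejecting everyone is optimal for the part with prices at most $K_0/x$. The remaining part has spread at most $x$. $\square$

### 5.3. Few Price Classes

An exact bound needs the repeat move. It punishes an algorithm that accepts early, and so it forces rejection costs at every level. For $\rho>1$, define
$$\gamma_{\rm det}(\rho)=\frac{\rho}{\rho-1},\qquad\gamma_{\rm rand}(\rho)=\rho\ln\frac{\rho}{\rho-1}.$$

**Lemma 4.** *Fix $\rho>1$ and $0<\gamma<\gamma_{\rm rand}(\rho)$. For all sufficiently large $q$, with $w=1/q$ and $Z=q^2$, every sequence $p_1,\dots,p_Z\in[0,1]$ has an index $n$ with*
$$v(n)\ge\min\{\gamma,\ \rho nw+w\}.$$
*For sequences in $\{0,1\}$, the same holds for every $0<\gamma<\gamma_{\rm det}(\rho)$.*

*Proof.* Suppose that for arbitrarily large $q$ some sequence has no such index.

Consider first sequences in $\{0,1\}$. If all $p_n=0$, then $v(Z)=q-w>\gamma$ for large $q$. Hence there is a first $n$ with $p_n=1$, and $v(n)=1+(n-1)w$. From $v(n)<\rho nw+w$ we get $nw>(1-2w)/(\rho-1)$. Therefore
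$$\gamma>v(n)>1-w+\frac{1-2w}{\rho-1}.$$
The right side tends to $\gamma_{\rm det}(\rho)$, which is a contradiction.

For general sequences, let $R_n=w\sum_{k\le n}(1-p_k)$. Since $v(n)=p_n+R_{n-1}$, we have $R_n=(1+w)R_{n-1}+w(1-v(n))$. Solving this recursion gives
$$\frac{R_Z}{(1+w)^Z}=\sum_{n=1}^Z\frac{w\,(1-v(n))}{(1+w)^n}\ge\sum_{n=1}^Z\frac{w\,(1-\min\{\gamma,\rho nw+w\})}{(1+w)^n}.$$
We have $(1+w)^{-n}\le2^{-nw}$ and $R_Z\le q$, so the left side tends to 0. By dominated convergence, the right side tends to
$$\int_0^\infty e^{-y}\,(1-\min\{\gamma,\rho y\})\,dy=1-\rho\,(1-e^{-\gamma/\rho}).$$
This limit is positive because $\gamma<\gamma_{\rm rand}(\rho)$, which is again a contradiction. $\square$

Lemmas 3 and 4 give the counterpart of Theorem 3.

**Theorem 5.** *Consider ELS with $m\ge2$ price classes and unrestricted prices, quantities and horizon. Every deterministic algorithm has competitive ratio at least $\rho_m$. Every randomized algorithm has competitive ratio at least $m+\frac32-\frac{3}{4m+6}$.*

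*Proof.* Let the algorithm be $\rho$-competitive with $\rho>1$. Write $\gamma^*$ for $\gamma_{\rm det}(\rho)$ or $\gamma_{\rm rand}(\rho)$, according to its type. We claim that
$$\rho\ge1+m\gamma^*. \tag{6}$$

Suppose not. Choose $0<\gamma<\gamma^*$, and then $q$ large enough for Lemma 4, so that $\rho(1+2mw)<1+m\gamma$. Set $Z=q^2$ and $H=Z^2$, and take $F$ with $Fw>\rho(1+2mw)$. Present each batch as a single customer, so that $p_n\in\{0,1\}$ for a deterministic algorithm.

End each run at an index given by Lemma 4. Descend if $v(n)\ge\gamma$. Otherwise repeat, in which case $v(n)-\rho nw\ge w$. By Lemma 3,
$$\mathbb E[C]-\rho C^*\ge\gamma\cdot\#\text{descents}+w\cdot\#\text{repeats}+\mathbf 1[\text{complete}]-\rho(1+2mw).$$
A complete input has $m$ descents, and any other input has at least $F$ repeats. In both cases the right side is positive. This contradiction proves (6).

For a deterministic algorithm, (6) reads $(\rho-1)^2\ge m\rho$. The smaller root of the corresponding equation is below 1, so $\rho\ge\rho_m$.

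For a randomized algorithm, $\gamma^*=-\rho\ln(1-1/\rho)\ge1+1/(2\rho)$. If $\rho\le m+3/2$, then (6) gives $\rho\ge1+m+m/(2m+3)$, which is the stated bound. $\square$

## 6. Including Backlogging

We now take ELS with $m$ price classes and allow late delivery at a per unit, per period cost of $\beta h$, where $\beta\ge1$. Serving a customer $k$ of reach $\ell$ from an order at $s>t_k$ costs $\beta w_k(s-t_k)/\ell$. Both the algorithm and the offline solution may backlog. Let
$$\nu=\max\{\sqrt m,(\beta m)^{1/4}\},\qquad\mu=\min\{m,\nu\}.$$

**Lemma 5.** *There is a deterministic $10\mu$-competitive algorithm.*

*Proof.* Fix $\rho\ge2$ and $0<\lambda\le1/\rho$. For each class, with reach $\ell$, cut time into half-open cells of length $\lambda\ell$. Accept a customer if the total weight of its class seen in its cell, including its own weight, is at least $K_0/\rho$.

Let $O$ be the set of optimal order dates. Let $c_kw_k$ be the cost of customer $k$ in the optimal solution, and put $\Gamma=\sum_kc_kw_k$. As before, $k$ is exposed if $c_k=1$.

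A customer at distance more than $\ell/\rho$ from $O$ has $c_k\ge1/\rho$, so rejecting such customers costs at most $\rho\Gamma$. Each cell has rejected weight below $K_0/\rho$. The interval $[o-\ell/\rho,o+\ell/\rho]$ meets at most $2/(\rho\lambda)+2\le4/(\rho\lambda)$ cells of the class. Hence
$$w(\mathcal R)\le\rho\Gamma+\frac{4m}{\rho^2\lambda}K_0|O|.$$

For production, place the orders $O$ and serve the accepted customers that are not exposed as the optimum does. Now consider a cell $[s,s+\lambda\ell)$ with an accepted exposed customer $k$.

Case 1) $O$ does not meet $[s,s+2\lambda\ell)$. Let $k'$ be any customer of the cell. An optimal order $o<s$ satisfies $t_{k'}-o\ge t_k-o-\lambda\ell\ge\ell/2$. An optimal order $o\ge s+2\lambda\ell$ satisfies $o-t_{k'}\ge(o-t_k)/2\ge\ell/(2\beta)$. Thus $c_{k'}\ge1/2$.

Place an order at $s$, and serve the accepted exposed customers of the cell from it, each at a cost of at most its weight. The cell has weight at least $K_0/\rho$, so the order costs at most $2\rho\sum c_{k'}w_{k'}$, with the sum taken over the cell. All such orders together cost at most $2\rho\Gamma$.

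Case 2) Some $o\in O$ lies in $[s,s+2\lambda\ell)$. One option is to serve the accepted exposed customers from $o$, at a cost of at most $2\beta\lambda$ per unit of weight. A second option is to serve them from a new order at $o-2\lambda\ell$, at a cost of at most $3\lambda\le3/2$ per unit of weight. The second option needs at most $m|O|$ new orders overall.

Using the first option throughout bounds the ratio by
$$\max\Big\{1+\frac{4m}{\rho^2\lambda},\ 3\rho+\max\{1,2\beta\lambda\}\Big\}.$$
Take $\rho=2\nu$ and $\lambda=\min\{1/\rho,\rho/\beta\}$. Then $4m/(\rho^2\lambda)=\max\{4m/\rho,4m\beta/\rho^3\}\le2\nu$, and the ratio is at most $5\rho=10\nu$.

Using the second option with $\rho=2$ and $\lambda=1/2$ bounds the ratio by $\max\{1+3m,15/2\}\le10m$. The better of the two parameter choices proves the lemma. $\square$

**Lemma 6.** *With unrestricted prices, quantities and horizon, every randomized algorithm has competitive ratio at least $\mu/20$.*

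*Proof.* Let $K_0=1$, $q=\lfloor\mu\rfloor$, $w=1/q$ and $Z=\min\{q,\lceil\beta/q^2\rceil\}$. Then
$$Zw\le1,\qquad Z-1\le\beta w^2,\qquad mZ\ge q^2. \tag{7}$$
If $Z=q$, the last inequality follows from $q\le m$. Otherwise it follows from $Z\ge\max\{1,\beta/q^2\}$ and $q\le\nu$.

We define arena lengths $A_j$ backward from $A_{m+1}=1$. For $j=m,\dots,1$, choose an even integer $\sigma_j$ and set
$$\ell_j=\beta w\sigma_j/2,\qquad A_j=\lceil q\ell_j\rceil+(Z+1)\sigma_j.$$
Take $\sigma_j$ so large that $A_{j+1}\le\min\{\sigma_j/2,\ell_j/m\}$, and let it be a multiple of $\sigma_{j+1}$ when $j<m$. With $h=w/\ell_1$ and $r_j=h\ell_j$, a customer of class $j$ with quantity $\sigma_1/\sigma_j$ has weight $w$.

Level $j$ has an arena $(z-A_j,z]$, and the first arena is the whole horizon. Present customers of class $j$ and weight $w$, due at $z-\sigma_j,\dots,z-Z\sigma_j$. Stop as soon as one is accepted with probability at least $1/2$.

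Case 1) There is such a customer, due at $t$. Mark it, and let the next arena have right endpoint $t+\sigma_j$. The interval $(t-q\ell_j,t+\sigma_j/2]$ lies in the current arena and is disjoint from the next one. If the marked customer is accepted, then either this interval contains an order, or the customer incurs a holding or backlog cost of at least 1. Set $v_j=1/2$.

Case 2) There is no such customer. The expected rejection cost of the level is at least $Zw/2$. Set $v_j=Zw/2$, and let the next arena have right endpoint $z-Z\sigma_j$.

The arenas are nested, so the intervals from Case 1 are disjoint. Hence $\mathbb E[C]\ge V$, where $V=\sum_jv_j$. By (7), $V\ge mZw/2\ge q/2$.

Offline, place one order in the only period of arena $m+1$. Reject the marked customers and serve all others. An unmarked customer of level $j$ is due at most $(Z-1)\sigma_j$ after the right endpoint of arena $j+1$, and not before it. By (7), the holding cost of level $j$ is at most
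$$\frac{Zw\,((Z-1)\sigma_j+A_{j+1})}{\ell_j}\le2Zw^2+\frac1m .$$
Including the marked customer, if any, the level costs at most $6wv_j+1/m$. Therefore $C^*\le2+6V/q\le10V/q$, and the ratio is at least $q/10\ge\mu/20$. $\square$

The two lemmas together give the last result.

**Theorem 6.** *Consider ELS with $m$ price classes, unrestricted prices, quantities and horizon, and backlog cost $\beta h$ with $\beta\ge1$. The optimal deterministic and randomized competitive ratios both lie between $\mu/20$ and $10\mu$, where*
$$\mu=\min\big\{m,\ \max\{\sqrt m,\ (\beta m)^{1/4}\}\big\}.$$
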